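# Extinction exponents in stable games under weak selection are maximized, up to a constant factor, by widely spread adaptation rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite population of imitating players eventually loses one of its strategies. Heterogeneous adaptation rates are known to damp the oscillations that cause this loss in cyclic games. We ask how long the best distribution of rates can postpone it. Write the mean time to the first loss among $n$ players as $e^{nI}$, where $n\to\infty$ with the distribution fixed. To every stable matrix game whose equilibrium is unique and interior, zero-sum games included, we attach an explicit number $\Lambda$. Every sufficiently widely spread distribution has $I\ge c\Lambda$. Under an explicit weak-selection condition, every distribution has $I\le C\Lambda$. The constants depend only on the number of strategies and on the smooth imitation rule. In zero-sum rock-scissors-paper games with a small fixed selection strength and one rare strategy of equilibrium density $\delta$, the best exponent has order $\delta^{3/2}$, whereas rates with a bounded ratio give only $O(\delta^2\log^3(1/\delta))$. For these games, this proves a quantitative form of Masuda's conjecture that heterogeneity cannot compensate for heavily skewed competition.

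## 1. Introduction

Types that beat one another in a cycle occur among lizards (Sinervo and Lively, 1996), bacteria (Kerr et al., 2002), and the strategies of social dilemma games (Hauert et al., 2002). The basic model is the rock-scissors-paper (RSP) game. Its zero-sum version oscillates forever in an infinite population. Among $n$ identical players, noise removes a strategy after a time of order $n$ (Reichenbach et al., 2006; Dobrinevski and Frey, 2012; see Knebel et al., 2013, for more strategies).

If the deterministic dynamics have an interior attractor, the lifetime instead grows like $e^{nI}$ (Freidlin and Wentzell, 2012; Faure and Schreiber, 2014). The exponent $I$ measures how well diversity is protected. It has been studied in particular models of competition (Borile et al., 2014; Serrao et al., 2021).

Masuda (2008) found a way to create such an attractor without changing the game. He let players revise their strategies at different rates, proved that two distinct rates locally stabilize the symmetric zero-sum RSP game, and observed prolonged coexistence in simulations. Committed players (Verma et al., 2015) and dormancy (Chacón et al., 2026) have related effects. He also reported that the mechanism failed in several other cyclic games. He conjectured that the cause is heavy skew, meaning an equilibrium close to the boundary of the simplex.

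Simulations with particular rates cannot decide whether other rates would have succeeded. Very slow players shelter a rare strategy, and nothing limits the number of time scales or their separation. One therefore needs the supremum of $I$ over all distributions of rates. To our knowledge, it has not been estimated before.

In this work, we determine this supremum up to a constant factor for stable games under weak selection, with any number of strategies (Theorem 1). Its order is the smallest product of the size of a displacement that removes a strategy and the size of the selection force that the displacement creates. The force need not point toward the equilibrium, so a purely rotational force is as useful as a restoring one. Any sufficiently widely spread distribution attains this order. We then obtain the law $\delta^{3/2}$ for heavily skewed zero-sum RSP games (Theorems 2 and 3).

## 2. Model

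### 2.1 Stable games

There are $m\ge2$ strategies, whose densities $x$ lie in the simplex $\Delta$. The fitness vector is $f=Ax$. The game is *stable* if $v\cdot Av\le0$ whenever $\sum_iv_i=0$ (Hofbauer and Sandholm, 2009). Zero-sum games and games with an interior evolutionarily stable strategy are stable.

We assume that the game is stable and has a unique Nash equilibrium $x^*$, which is interior. Subtracting a constant from each column of $A$ preserves payoff differences, so we normalize $\sum_ix_i^*A_{ij}=0$. Then $Ax^*=0$. The selection strength is $a=\max_{ij}|A_{ij}|$, and we assume $a\le1$.

Let $\langle\phi,\psi\rangle=\sum_ix_i^*\phi_i\psi_i$, with norm $\|\cdot\|$. We write densities as $x_i=x_i^*(1+\psi_i)$, where $\psi$ belongs to $\mathcal V=\{\psi:\langle1,\psi\rangle=0\}$. In these coordinates, the Jacobian of the replicator dynamics at $x^*$ is

$$(J\psi)_i=\sum_jA_{ij}x_j^*\psi_j .\tag{1}$$

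It maps $\mathcal V$ to itself. Stability gives $\langle\psi,J\psi\rangle\le0$, and uniqueness of $x^*$ makes $J$ invertible. We define

$$\Lambda=\min_{0\ne\psi\in\mathcal V}\frac{\|\psi\|\,\|J\psi\|}{\|\psi\|_\infty^2}>0 .\tag{2}$$

### 2.2 Finite populations with heterogeneous adaptation rates

A *distribution* consists of any finite number $N$ of rates $0<\beta_1<\dots<\beta_N$ and rational weights $p_k>0$ with sum one. Class $k$ contains $np_k$ players, and $n$ runs over the values for which these are integers. Its composition is $x^k\in\Delta$. The state is $\mathbf x=(x^1,\dots,x^N)$, and the overall density is $x=\sum_kp_kx^k$.

A player of class $k$ switches from strategy $j$ to strategy $i$ at rate $\beta_kx_iG_{ij}$. We treat two rules.

- **(P) Pairwise comparison** (Masuda, 2008). Here $G_{ij}=G(f_i-f_j)$, where $G$ is positive and $C^2$, $G'>0$, and $G(u)-G(-u)=u$.
- **(S) Imitation of success** (see Sandholm, 2010). Here $G_{ij}=g+f_i$, where $g>1$.

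In both cases, $G_{ij}-G_{ji}=f_i-f_j$, and $G_{ij}$ is a $C^2$ function of $(f_i,f_j)$ that is 1-Lipschitz in each variable. It lies between constants $0<g_-\le g_+$. We write $g$ for its value at $f=0$. The large-population limit is

$$\dot x^k=\beta_kQ_xx^k,\qquad (Q_xy)_i=x_i(Gy)_i-y_i(G^{\mathsf T}x)_i ,\tag{3}$$

where $G$ now denotes the matrix $(G_{ij})$. With one class, Eq. (3) is the replicator equation. With two equal classes and rule (P), it is Masuda's model up to normalization.

### 2.3 Extinction exponent

Let $T$ be the first time at which some strategy is absent from the whole population. Set

$$\underline I=\liminf_{n\to\infty}\frac1n\log\max_{\mathbf x}\mathbb E_{\mathbf x}T,\qquad \overline I=\limsup_{n\to\infty}\frac1n\log\max_{\mathbf x}\mathbb E_{\mathbf x}T.\tag{4}$$

Let $\varrho$ be the largest fraction of players whose rates lie in one interval $[b,2b]$. Small $\varrho$ means widely spread rates. For example, $N\ge2$ equal classes with rates $1,2,4,\dots$ have $\varrho=2/N$.

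Throughout, $c$ and $C$, with or without numerical subscripts, are positive constants that depend only on $m$ and the rule.

**Theorem 1.** *Consider a game as in Sec. 2.1.*

*(a) There is $\varrho_0>0$, depending on the game and the rule, such that every distribution with $\varrho\le\varrho_0$ satisfies $\underline I\ge c\Lambda$.*

*(b) Suppose that $a^3\le c_0\Lambda$ under rule (P), or that $a\le c_0$ under rule (S). Then every distribution satisfies $\overline I\le C\Lambda$.*

Multiplying $A$ by $w$ multiplies both $a$ and $\Lambda$ by $w$. Thus the hypothesis of (b) holds for every game when selection is weak enough.

The proofs use three divergences between $u,v\in\Delta$:

$$H(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2,\qquad K(u,v)=\sum_i\varphi(u_i,v_i),\qquad \chi(u,v)=\sum_i\frac{(u_i-v_i)^2}{v_i},$$

where $\varphi(s,t)=s\log(s/t)-s+t\ge0$. They are jointly convex, $\sqrt H$ is a metric, and $\frac14\|u-v\|_1^2\le H\le K\le\chi$. The Cauchy–Schwarz inequality gives

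$$\sum_i|\psi_i||u_i-v_i|\le2\Big(\sum_iu_i\psi_i^2\Big)^{1/2}\sqrt{H}+\|\psi\|_\infty H,\tag{5}$$

and, because $\varphi(s,1)\le2|s-1||\sqrt s-1|$,

$$K\le2\sqrt{\chi H}.\tag{6}$$

## 3. Analysis of widely spread adaptation rates

We prove Theorem 1(a). With widely spread rates, a player sees most others either as frozen or as already equilibrated. We measure the deviation of each class from the equilibrium determined by the slower classes, and show that the sum of these deviations is a barrier against extinction. Varying the frozen fraction resembles the tracing procedure of Harsanyi (1975).

### 3.1 Equilibria with frozen players

For interior $x$, the kernel of $Q_x$ is spanned by the stationary distribution $\pi(x)$ of an irreducible Markov chain, and $\pi$ is $C^2$. Suppose that frozen players have strategy masses $z\ge0$, with total $\kappa=\sum_jz_j\le1$. The other players are in equilibrium when

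$$x=z+(1-\kappa)\pi(x).\tag{7}$$

We seek solutions in the *box* $x_i=x_i^*(1+\xi_i)$, where $\xi\in\mathcal V$, $\|\xi\|_\infty\le\theta$, and $\theta$ is a small constant. In the box, $\|f\|_\infty\le\theta$. Since $\pi_i/x_i=(G\pi)_i/(G^{\mathsf T}x)_i$, we have $|\pi_i/x_i^*-1|\le C_0\theta\le1/2$. Call $z$ *admissible* if

$$|z_j-\kappa x_j^*|\le(C_0+2)\theta\kappa x_j^*+\theta\Lambda\qquad\text{for all }j.\tag{8}$$

Let $\phi^1,\dots,\phi^{m-1}$ be an orthonormal basis of right singular vectors of $J$, with singular values $\omega_r\in(0,1]$. We use coordinates in this basis. By Eqs. (1) and (2),

$$\|J\phi^r\|_\infty\le1\le\|\phi^r\|_\infty\le\sqrt{\omega_r/\Lambda}.\tag{9}$$

Equation (7) says that $Q_x(x-z)=0$. The entries of this vector sum to zero, so it vanishes exactly when $(Q_x(x-z))_i/x_i$ is constant in $i$. Taking inner products with the $\phi^r$, we find that Eq. (7) is equivalent to $\Psi(\xi,z)=0$, where

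$$\Psi_r(\xi,z)=\langle\phi^r,J\xi\rangle-\sum_jz_jU_{rj}(\xi),\qquad U_{rj}(\xi)=\sum_ix_i^*G_{ij}\Big(\phi_i^r-\frac{1+\xi_i}{1+\xi_j}\phi_j^r\Big).\tag{10}$$

Note that $\sum_j\pi_j(x)U_{rj}(\xi)=0$ and $|U_{rj}|\le C(1+|\phi_j^r|)$. Put

$$\ell(\kappa)=\sum_r\frac{\sqrt{\omega_r}}{\kappa+\omega_r}.$$

This function decreases, $\sqrt\kappa\,\ell(\kappa)\le m$, and $\int_0^\infty\ell^2\,d\kappa\le m^2$.

**Lemma 1.** *Let $\theta$ be a sufficiently small constant and let $z$ be admissible. Let $\mathcal M$ be any average of the matrices $\partial_\xi\Psi(\xi,z)$ over the box. If $v\in\mathcal V$ and $B_0,B_1\ge0$ satisfy $|(\mathcal Mv)_r|\le B_0+B_1\sqrt{\omega_r}$ for all $r$, then*

$$\|v\|_\infty\le C\Lambda^{-1/2}\big(\ell(\kappa)B_0+B_1\big).$$

*Proof.* By Eq. (9), $\partial_sU_{rj}$ is bounded by $C(1+|\phi_j^r|)(1+|\phi_j^s|)$, and it varies over the box by at most $C\theta$ times this product. At $f=0$, the two partial derivatives of $G_{ij}$ differ by one. Therefore

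$$\sum_jx_j^*\,\partial_sU_{rj}(0)=\langle\phi^r,(g+J)\phi^s\rangle.$$

Equations (8) and (9) now give

$$\mathcal M=-Z^{-1}+P,\qquad Z=\big(g\kappa-(1-\kappa)J\big)^{-1},\qquad |P_{rs}|\le C\theta\big(\kappa+\sqrt{\omega_r\omega_s}\big).\tag{11}$$

Stability implies

$$\|Z^{-1}v\|^2\ge g^2\kappa^2\|v\|^2+(1-\kappa)^2\|Jv\|^2\ge c\sum_r(\kappa+\omega_r)^2v_r^2.$$

This proves the first of the bounds

$$|Z_{rs}|\le\frac C{\kappa+\omega_r},\qquad |Z_{rs}|\le\frac C{\sqrt{(\kappa+\omega_r)(\kappa+\omega_s)}}.\tag{12}$$

The second follows from the first if $\omega_r\ge\omega_s$. Otherwise, use $|Z_{rs}+Z_{sr}|\le2\sqrt{Z_{rr}Z_{ss}}$, which holds because $Z+Z^{\mathsf T}$ is positive semidefinite.

Let $S_0=\sum_r|v_r|$ and $S_1=\sum_r\sqrt{\omega_r}|v_r|$. From $v=Z(Pv-\mathcal Mv)$, we obtain

$$|v_r|\le C\,\frac{B_0+\theta\kappa S_0}{\kappa+\omega_r}+C\,\frac{B_1+\theta S_1}{\sqrt{\kappa+\omega_r}}.$$

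Summing gives $S_1+\ell\kappa S_0\le C(\ell B_0+B_1)+C\theta(S_1+\ell\kappa S_0)$. The last term is absorbed when $\theta$ is small. Finally, $\|v\|_\infty\le S_1/\sqrt\Lambda$ by Eq. (9). ∎

Fix such a $\theta$. For admissible $z$, Lemma 1 shows that Eq. (7) has at most one solution in the box and that the implicit function theorem applies to it. The derivative of the solution in $z$ is bounded in terms of the game and the rule.

Given a state, put $z^k=\sum_{l<k}p_lx^l$. Let $X^k$ be the solution in the box for $z=z^k$, with coordinate $\xi^k$. Put $\pi^k=\pi(X^k)$ and $H_k=H(x^k,\pi^k)$. The recursion starts with $X^1=x^*$.

**Lemma 2.** *There is $c_2$ such that, as long as $\sum_{l\le k}p_lH_l\le c_2\Lambda$, the vector $z^{k+1}$ is admissible, $X^{k+1}$ exists, and $\|\xi^{k+1}\|_\infty\le\theta/2$.*

*Proof.* We use induction on $k$ and consider $z=z^k+tx^k$ for $0\le t\le p_k$. For $l\le k$,

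$$|x_j^l-x_j^*|\le C_0\theta x_j^*+2\sqrt{\pi_j^lH_l}+H_l\le(C_0+2)\theta x_j^*+2H_l/\theta.$$

Thus $z$ is admissible if $c_2\le\theta^2/4$.

Continue the solution $\xi$ from $t=0$. We have $\Psi_r(\xi^k,z)=-t\sum_j(x_j^k-\pi_j^k)U_{rj}(\xi^k)$. By Eqs. (5) and (9), its modulus is at most $Ct(\sqrt{H_k}+H_k\sqrt{\omega_r/\Lambda})$. While $\xi$ remains in the box, Lemma 1 gives

$$\|\xi-\xi^k\|_\infty\le Ct\big(\ell(\kappa)\sqrt{H_k/\Lambda}+H_k/\Lambda\big),\qquad\kappa=\sum_jz_j.\tag{13}$$

Add the corresponding estimates for the earlier classes. In each, $\ell$ is evaluated at the right end of an interval, so the Riemann sum of $\ell^2$ is at most $m^2$. The Cauchy–Schwarz inequality yields $\|\xi\|_\infty\le C(\sqrt{c_2}+c_2)\le\theta/2$ for small $c_2$. The solution therefore continues to $t=p_k$. ∎

### 3.2 A barrier against extinction

Define

$$W(\mathbf x)=\sum_kp_k\Phi(x^k,\pi^k),\qquad \Phi(y,\pi)=2K\Big(\frac{y+\pi}2,\pi\Big)\ge\frac18H(y,\pi).$$

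Put $W_0=c_2\Lambda/8$. By Lemma 2 and induction over the classes, $W$ is well defined and $C^2$ on the relatively open set $\{W<W_0\}$, and $\{W\le W_0/2\}$ is compact. On these sets, Eq. (7) with $\kappa=1$ gives $x=X^{N+1}$, so every strategy is present.

Let $\mathcal L_n$ be the generator of the process and let $\psi^k=p_k^{-1}\nabla_{x^k}W$. For a fixed distribution, uniformly on $\{W\le W_0/2\}$,

$$\mathcal L_ne^{nW}=e^{nW}\Big(n\sum_kp_k\beta_k\mathcal H(x^k,x,\psi^k)+O(1)\Big),\tag{14}$$

where $\mathcal H(y,X,\psi)=\sum_{ij}X_iG_{ij}(X)\,y_j(e^{\psi_i-\psi_j}-1)$.

Below, primed constants may depend on the game but not on the distribution. Put $\varepsilon_k=\|x^k-\pi^k\|_1$ and $\Sigma_k=\sum_{l\ge k}p_l\varepsilon_l$.

Fix $k$ and write $u_i=x_i^k/\pi_i^k$. Up to an additive constant, the gradient of $\Phi$ in its first argument is $\hat\psi_i=\log\frac{1+u_i}2$. Let $t_{ij}=(1+u_i)/(1+u_j)$ and $b_{ij}=X_i^kG_{ij}(X^k)\pi_j^k$. Stationarity of $\pi^k$ means that $\sum_{ij}b_{ij}(v_i-v_j)=0$ for every $v$. Since $u_j(t_{ij}-1)=(u_i-u_j)-(t_{ij}-1)$,

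$$\mathcal H(x^k,X^k,\hat\psi)=-\sum_{ij}b_{ij}(t_{ij}-1-\log t_{ij})\le-c'\varepsilon_k^2.$$

Equation (13) gives $\|x-X^k\|_1\le C'\Sigma_k$. For $l>k$, the derivative of $\pi^l$ in $x^k$ is at most $C'p_k$, and the derivative of $\Phi(x^l,\cdot)$ along $\Delta$ at $\pi^l$ is at most $C'\varepsilon_l$. Hence $\|\psi^k-\hat\psi\|_\infty\le C'\Sigma_k$.

Between $(X^k,\hat\psi)$ and $(x,\psi^k)$, the gradient of $\mathcal H(x^k,\cdot,\cdot)$ is at most $C'(\varepsilon_k+\Sigma_k)$. Indeed, at $\psi=0$ we have $\mathcal H=0$ and $\nabla_\psi\mathcal H=Q_Xx^k$. Adjusting the constants, we obtain

$$\mathcal H(x^k,x,\psi^k)\le-c'\varepsilon_k^2+C'\Sigma_k^2.$$

Now $\Sigma_k^2\le\sum_{l\ge k}p_l\varepsilon_l^2$. Splitting the rates into dyadic intervals gives $\sum_{k\le l}p_k\beta_k\le2\varrho\beta_l$. Therefore

$$\sum_kp_k\beta_k\mathcal H(x^k,x,\psi^k)\le-(c'-2C'\varrho)\sum_kp_k\beta_k\varepsilon_k^2.$$

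For small $\varrho$, the right-hand side is at most a negative multiple of $W$, because $\Phi(x^k,\pi^k)\le C'\varepsilon_k^2$. By Eq. (14), $\mathcal L_ne^{nW}$ is then bounded above by a positive number $B$ independent of $n$. Dynkin's formula, stopped when $W$ first exceeds $W_0/2$, gives

$$\mathbb E_{\mathbf x}T\ge B^{-1}\big(e^{nW_0/2}-e^{nW(\mathbf x)}\big)$$

for large $n$. Near $(x^*,\dots,x^*)$ we have $W<W_0/4$. Thus $\underline I\ge W_0/2$, which proves Theorem 1(a). ∎

Stability was used only to obtain Eq. (12). These bounds also hold for Masuda's unstable symmetric RSP games, in which a loss costs $1$ and a win pays between $0$ and $1$. There, $J$ is a positive multiple of a rotation by an angle between $\pi/3$ and $\pi/2$. Theorem 1(a) therefore covers those games too, after scaling to $a\le1$.

## 4. Analysis of arbitrary adaptation rates

For Theorem 1(b), we construct a route to extinction whose cost has a bound independent of the distribution.

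### 4.1 Controlled paths

A *controlled path* is a solution of $\dot x_i^k=\beta_k\sum_j(F_{ij}^k-F_{ji}^k)$ with fluxes $F_{ij}^k(t)\ge0$. The natural fluxes, which give Eq. (3), are $B_{ij}^k=x_iG_{ij}x_j^k$. The *cost* of the path is

$$S=\int\sum_kp_k\beta_k\sum_{ij}\frac{(F_{ij}^k-B_{ij}^k)^2}{B_{ij}^k}\,dt.\tag{15}$$

A state is interior if all $x_j^k>0$. We say that a set of states is *reachable at cost $S$* if every compact set of interior states admits a family of controlled paths to it, one from each initial state, with the following properties. The paths have cost at most $S$, a common duration, and uniformly bounded fluxes, and they stay in a common compact set of interior states.

The next lemma is a standard change-of-measure argument.

**Lemma 3.** *Let $0<\eta\le1/4$. If $\{\min_ix_i\le\eta\}$ is reachable at cost $S$, then $\overline I\le2S+C\eta\beta_N/\beta_1$.*

*Proof.* If $x_i\le2\eta$, each holder of strategy $i$ abandons it at rate at least $\beta_1g_-/2$, and the total rate of adoptions is at most $2\eta n\beta_Ng_+$. With probability at least $\exp(-C\eta n\beta_N/\beta_1)$, all holders abandon it and nobody adopts it within time $1/\beta_1$.

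If all $x_i>2\eta$, Eq. (3) leads in unit time into a fixed compact set of interior states. By the law of large numbers (Kurtz, 1970), the process enters a slightly larger compact set with probability tending uniformly to one.

From there, take a controlled path from the family. Define a law $\tilde{\mathbb P}$ under which players switch independently at the rates $\beta_kF_{ij}^k(t)/x_j^k(t)$, until the state leaves a narrow tube around the path. Afterward they use the true rates. By Doob's and Gronwall's inequalities, the event $E$ of staying in the tube has $\tilde{\mathbb P}(E)\ge1/2$ for large $n$.

Since $\varphi(s,t)\le(s-t)^2/t$, the relative entropy of $\tilde{\mathbb P}$ with respect to the true law $\mathbb P$ is at most $n(S+\varepsilon)$. Here $\varepsilon$ tends to zero with the width of the tube. The entropy inequality gives

$$-\log\mathbb P(E)\le\frac{n(S+\varepsilon)+\log2}{\tilde{\mathbb P}(E)}.$$

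On $E$, the process reaches $\{\min_ix_i\le2\eta\}$.

Multiplying these probabilities bounds from below the probability of extinction within a fixed time, uniformly in the initial state. The Markov property completes the proof. ∎

### 4.2 Entropy inequalities

For $\omega,d>0$, call $q\in\Delta$ an *$(\omega,d)$-target* if

$$q\le3x^*,\qquad \chi(q,x^*)\le d^2,\qquad \|Aq\|\le\omega d,\qquad \|Aq\|_\infty\le\omega.\tag{16}$$

These conditions persist if $\omega$ is replaced by $\min(\omega,a)$, so we may assume $\omega\le a$. We impose the weak-selection condition

$$a^2\le c_1,\qquad\text{and, under rule (P), }\ a^2\le c_1q_j\ \text{ for all }j\text{ but at most one},\tag{17}$$

where $c_1$ is a small constant.

If $\dot y=\beta Q_xy$ and $r\in\Delta$, then $\frac d{dt}K(r,y)=-\beta\mathcal E_r(y)$, where $\mathcal E_r(y)=\sum_ir_i(Q_xy)_i/y_i$. The function $K(x^*,\cdot)$ is the classical Lyapunov function of the replicator dynamics (Hofbauer and Sigmund, 1998). Write $D=\chi(q,x)$ and $D_*=\chi(x^*,x)$.

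**Lemma 4.** *Assume Eqs. (16) and (17), and let all densities be interior.*

*(i) For $r\in\{x^*,q\}$, we have $\mathcal E_r(y)\ge cK(r,y)-CK(r,x)-C\omega^2d^2$.*

*(ii) If $x=\sum_k\mu_ky^k+\kappa_qq+\kappa_*x^*$ is a convex combination, then*

$$\sum_k\mu_k\mathcal E_{x^*}(y^k)\ge c\kappa_qD+c\kappa_*D_*-C\kappa_qd^2.$$

*(iii) If, in addition, $\kappa_*=0$ and $\kappa_q\ge C_1\omega$, then*

$$\sum_k\mu_k\mathcal E_q(y^k)\ge c\kappa_qD-C\omega^2d^2/\kappa_q.$$

*(iv) $K(q,y)\le C\big(K(x^*,y)+d^2\big)$.*

*Proof.* By Eqs. (5) and (16), every $v\in\Delta$ satisfies

$$\sum_j|(Aq)_j||q_j-v_j|\le4\omega d\sqrt{H(q,v)}+\omega H(q,v).\tag{18}$$

(i) Because the entries of $Q_xy$ sum to zero,

$$\mathcal E_r(y)=\sum_i(Gy)_i\Big(\frac{r_i}{y_i}-1\Big)(x_i-y_i)+\sum_i(r_i-y_i)(Gy-G^{\mathsf T}x)_i.$$

Convexity of $\varphi(r_i,\cdot)$ bounds the first sum below by $g_-K(r,y)-g_+K(r,x)$. The quantity $(Gy-G^{\mathsf T}x)_i$ differs from a number independent of $i$ by at most $2|f_i|$. The second sum therefore has modulus at most $2\sum_i|f_i||r_i-y_i|$. Write $f=Ar+A(x-r)$, and use Eq. (18), $Ax^*=0$, and the smallness of $a$.

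(ii), (iii) Put $\sigma_i=(y_i-x_i)^2/(x_iy_i)$ and $\zeta=G(y-x)$. Define

$$Y_r(v)=\sum_ir_i\Big[(Gx)_i\Big(\frac{v_i}{x_i}-1\Big)-(G(v-x))_i\Big].$$

Using $x_i/y_i=2-y_i/x_i+\sigma_i$, we get

$$\mathcal E_r(y)=(r-x)\cdot f-Y_r(y)+\sum_ir_i\Big[(Gy)_i\sigma_i+\zeta_i\Big(1-\frac{y_i}{x_i}\Big)\Big].\tag{19}$$

The last sum is nonnegative. Under rule (S), this holds because $\zeta=0$. Under rule (P), let $\Sigma=\sum_ir_i\sigma_i$, and let $\underline r$ be the second smallest entry of $r$. Then

$$|\zeta_i|\le a\|y-x\|_1\le2a\min\big(1,\sqrt{\Sigma/\underline r}\big),\qquad \sum_ir_i\Big|1-\frac{y_i}{x_i}\Big|\le\sqrt\Sigma+\Sigma.$$

For the first bound, eliminate one coordinate by $\sum_j(y_j-x_j)=0$. For the second, use $|1-y_i/x_i|\le\sqrt{\sigma_i}+\sigma_i$. The $\zeta$ terms thus total at most $4a\Sigma/\sqrt{\underline r}$, which is at most $g_-\Sigma$ by Eq. (17) and $x^*\ge q/3$.

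The function $Y_r$ is affine and vanishes at $x$. Summing Eq. (19) therefore gives

$$\sum_k\mu_k\mathcal E_r(y^k)\ge(1-\kappa_q-\kappa_*)\,(r-x)\cdot f+\kappa_qY_r(q)+\kappa_*Y_r(x^*).$$

Stability and Eq. (18) give $(x^*-x)\cdot f\ge0$ and $(q-x)\cdot f\ge-4\omega d\sqrt D-\omega D$. By the Lipschitz property of $G_{ij}$,

$$Y_r(v)\ge\sum_i(Gx)_i\frac{(r_i-x_i)(v_i-x_i)}{x_i}-2\sum_j|f_j||v_j-x_j|.$$

Writing $f=Av+A(x-v)$, we obtain $Y_{x^*}(x^*)\ge cD_*$ and $Y_q(q)\ge cD-C\omega^2d^2$. This proves (iii) for large $C_1$.

For (ii), it remains to show that $Y_{x^*}(q)\ge cD-Cd^2$. This follows in the same way from the scalar inequality

$$\frac{(x^*-x)(q-x)}x\ge\frac{(q-x)^2}{6x}-\frac{5(q-x^*)^2}{x^*}\qquad(0\le q\le3x^*).$$

If $x\ge x^*/2$, use $2(x^*-x)(q-x)\ge(q-x)^2-(q-x^*)^2$. If $x<x^*/2$ and $q\ge x$, use $x^*-x\ge q/6$. If $q<x<x^*/2$, the left side is at least $-x^*$ and the right side is at most $-x^*$.

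(iv) Sum the scalar identity

$$\varphi(q,y)=\varphi(q,x^*)+\frac q{x^*}\varphi(x^*,y)+\Big(1-\frac q{x^*}\Big)(y-x^*)$$

over the strategies, and apply Eq. (5) to the last term. ∎

### 4.3 Freezing the players from the slowest to the fastest

**Lemma 5.** *If $q$ is an interior $(\omega,d)$-target satisfying Eq. (17), then $(q,\dots,q)$ is reachable at cost $C\omega d^2$ for every distribution.*

*Proof.* Each class is moved to $q$ about $M$ of its own revision times before a common deadline, and is then held there. The constant $M\ge1$ is chosen below.

*The path.* Time runs from a very negative $t_0$ to $t_2=-M/\beta_N$. Define

$$h_k=\min\Big(1,\frac M{\beta_k|t|}\Big),\quad \lambda_k=(1-h_k)^2,\quad \kappa=\sum_k\frac{p_k}{1+\beta_k|t|/M},\quad \gamma=\frac{M\dot\kappa}\kappa,\quad \alpha=\frac{|t|\dot\kappa}\kappa.$$

Call class $k$ *active* while $h_k<1$. For an active class, $\gamma/\beta_k=\alpha h_k$. Differentiation and the Cauchy–Schwarz inequality give $0<\alpha\le1$ and $\dot\kappa^2/\kappa\le\ddot\kappa\le2\dot\kappa/|t|$. Also, $1\le h_k(1+\beta_k|t|/M)\le2$. Hence

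$$0\le\dot\gamma\le\frac{2\gamma}{|t|},\qquad \sum_kp_k\beta_kh_k^2\le4\gamma\kappa,\qquad \sum_{\rm active}p_kh_k\le4\alpha\kappa,\qquad \gamma\kappa\,dt=M\,d\kappa.\tag{20}$$

Let $t_1$ be the time at which $\kappa$ reaches $C_1\omega$, or $t_2$ if this does not happen earlier. Put $\epsilon=g_-/(4g_+)$. Set $\nu_k=\epsilon\gamma/\beta_k$ for active classes before $t_1$, and $\nu_k=0$ otherwise. The path is

$$x^k=\lambda_k\tilde y^k+(1-\lambda_k)q,\qquad \tilde y^k=(1-\nu_k)y^k+\nu_kx^*,\qquad \dot y^k=\beta_kQ_xy^k.\tag{21}$$

At $t_1$, we replace $y^k$ by its preceding value of $\tilde y^k$, so that $x^k$ is continuous. The small share held at $x^*$ prevents rare strategies from becoming too rare before $t_1$.

For very negative $t_0$, Eq. (21) matches any initial state in a given compact interior set, with $y^k(t_0)$ uniformly interior. Below, $o(1)$ refers to $t_0\to-\infty$, uniformly on that set. Put

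$$\kappa_q=\sum_kp_k(1-\lambda_k)\in[\kappa,4\kappa],\qquad \kappa_*=\sum_kp_k\lambda_k\nu_k.$$

*The fluxes.* Omit the class index from $\beta,h,\lambda,\nu,y,\tilde y$. Differentiating Eq. (21) gives

$$\frac{\dot x^k}\beta-Q_xx^k=-\lambda\nu\,Q_xx^*-(1-\lambda)Q_xq+\frac{\lambda\dot\nu}\beta(x^*-y)+\frac{|\dot\lambda|}\beta(q-\tilde y).$$

Let $\Xi(u,v)_{ij}=(u_iv_j-v_iu_j)_+$, a flux whose net effect is $u-v$. We realize the four terms by adding the following corrections to $B_{ij}^k$:

1. $-\lambda\nu(Q_xx^*)_i\,y_j$;
2. $-(1-\lambda)(Q_xq)_i\,y_j$ if $1-\lambda\le\epsilon$, and $(1-\lambda)(gq_i-x_iG_{ij})q_j$ otherwise;
3. $(\lambda\dot\nu/\beta)\,\Xi(x^*,y)_{ij}$;
4. $(|\dot\lambda|/\beta)\,\Xi(q,\tilde y)_{ij}$.

The resulting flux is nonnegative. This follows from the choice of $\epsilon$, the bound $(Q_xv)_i\le g_+x_i$ for $v\in\Delta$, and

$$B_{ij}^k\ge\lambda(1-\epsilon)g_-x_iy_j+(1-\lambda)x_iG_{ij}q_j.$$

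*The cost of the corrections.* Let $v\in\{x^*,q\}$. From $|G_{ij}-g|\le|f_i|+|f_j|$,

$$\sum_i\frac{(Q_xv)_i^2}{x_i}+\sum_{ij}\frac{v_j(gv_i-x_iG_{ij})^2}{x_i}\le C\chi(v,x)+C\sum_j(x_j+v_j)f_j^2\le C\big(\chi(v,x)+\|Av\|^2\big).$$

The last step uses $f=Av+A(x-v)$ and $x_j\le2v_j+2(\sqrt{x_j}-\sqrt{v_j})^2$. This handles corrections 1 and 2.

For corrections 3 and 4, we have $0\le\dot\nu/\beta\le2\nu$, $|\dot\lambda|/\beta\le2h\sqrt\lambda$, $B^k_{ij}\ge g_-\lambda x_i\tilde y_j$, and

$$\sum_{ij}\frac{\Xi(u,v)_{ij}^2}{x_iv_j}\le16H(u,v)+4\chi(u,x).$$

To verify the last bound, estimate a term with $x_i\ge u_i/2$ by $8(\sqrt{u_iv_j}-\sqrt{v_iu_j})^2$. Estimate any other term by $u_i^2v_j/x_i\le4v_j(u_i-x_i)^2/x_i$.

Since $\nu\le h$ and $1-\lambda\le2h$, the inner sum in Eq. (15) is at most

$$Ch_k^2\Big(D+\omega^2d^2+d^2\mathbf 1_{t<t_1}+K(q,y^k)\mathbf 1_{k\ \rm active}\Big)+C\lambda_k\nu_k^2D_*.\tag{22}$$

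For an active class and large $M$, Lemma 4(i) gives

$$\frac d{dt}\big[h_k^2K(q,y^k)\big]\le\beta_kh_k^2\big[-cK(q,y^k)+CD+C\omega^2d^2\big].$$

At $t_1$, convexity shows that $K(q,y^k)$ increases by at most $\nu_kd^2$. Integrating this inequality controls the $K$ term of Eq. (22). With Eq. (20) and $\kappa(t_1)\le C_1\omega$, we obtain

$$S\le C\int_{t_0}^{t_2}\gamma(\kappa D+\kappa_*D_*)\,dt+C\omega d^2+o(1).\tag{23}$$

*The remaining integral.* Let $r=x^*$ before $t_1$ and $r=q$ afterward. Define

$$L=\gamma\sum_{\rm active}\frac{p_k}{\beta_k}\lambda_k(1-\nu_k+\epsilon'h_k)\,K(r,y^k)\ge0,$$

where $\epsilon'\le1$ is a small constant. In each phase, $\lambda_k$ and $1-\nu_k$ do not increase while $k$ is active. By Eq. (20), differentiating the weights contributes at most $(5\gamma/M)\sum_kp_k\lambda_kh_kK(r,y^k)$ to $\dot L$. If $M\epsilon'$ is large, Lemma 4(i) applied to the $\epsilon'$ part absorbs this contribution. Writing $\bar h=\sum_kp_k\lambda_kh_k\le4\alpha\kappa$, we find

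$$\frac{\dot L}\gamma\le-\sum_kp_k\lambda_k(1-\nu_k)\mathcal E_r(y^k)+C\epsilon'\bar h\big(K(r,x)+\omega^2d^2\big).$$

Before $t_1$, we have $\kappa_*=\epsilon\alpha\bar h$, so Eq. (6) gives

$$\bar hK(x^*,x)\le\alpha\bar hD_*+\frac{\bar h}\alpha H(x^*,x)\le\frac{\kappa_*D_*}\epsilon+8\kappa(D+d^2).$$

After $t_1$, we have $\bar hK(q,x)\le4\kappa D$. Apply Lemma 4(ii) before $t_1$ and Lemma 4(iii) afterward. Choosing first $\epsilon'$ small and then $M$ large, we get in both phases

$$\dot L\le-c\gamma(\kappa D+\kappa_*D_*)+C\gamma\kappa\,d^2\min(1,\omega^2/\kappa^2).\tag{24}$$

By Eq. (20), the last term integrates to at most

$$CMd^2\int_0^1\min(1,\omega^2/\kappa^2)\,d\kappa\le2CM\omega d^2.$$

This bound no longer involves the distribution.

Finally, $L(t_0)=o(1)$. Lemma 4(iv) and $\sum_{\rm active}p_k\gamma/\beta_k\le4\kappa$ give $L(t_1+)\le CL(t_1-)+C\omega d^2$. Integrating Eq. (24) over the two phases bounds the integral in Eq. (23) by $C\omega d^2+o(1)$. For a fixed, sufficiently negative $t_0$, the paths have the required uniformity, and they end at $(q,\dots,q)$. ∎

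### 4.4 Choice of the target

Let $q$ be an $(\omega,d)$-target that has a zero entry and satisfies Eq. (17). After halving $c_1$, Lemma 5 applies to $(1-\eta)q+\eta x^*$ for all small $\eta$. Letting $\eta\to0$ in Lemma 3 gives

$$\overline I\le C\omega d^2\qquad\text{for every distribution}.\tag{25}$$

*Proof of Theorem 1(b).* Let $\psi_0$ attain the minimum in Eq. (2), with $\|\psi_0\|_\infty=1$. Put $d_0=\|\psi_0\|\le1$ and $\omega_0=\|J\psi_0\|/d_0$, so that $\Lambda=\omega_0d_0^2$. Set

$$\psi=s(s-J)^{-1}\psi_0,\qquad s=4\omega_0.$$

By stability, $s(s-J)^{-1}$ and $J(s-J)^{-1}$ are contractions. Hence $\|\psi-\psi_0\|\le d_0/4$ and $\|J(\psi-\psi_0)\|\le\omega_0d_0$. Equation (2) then gives $\|\psi-\psi_0\|_\infty\le1/2$.

Similarly, $\|\psi\|\le d_0$, $\|J\psi\|\le\omega_0d_0$, and $\|J^2\psi\|\le4\omega_0^2d_0$. Applying Eq. (2) to $J\psi$ gives $\|J\psi\|_\infty\le2\omega_0$.

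Choose $|t|\le2$ such that $\|t\psi\|_\infty=1$ and $t\psi_i=-1$ for some $i$. Then $q_j^0=x_j^*(1+t\psi_j)$ defines a $(4\omega_0,2d_0)$-target with $q_i^0=0$ and $q^0\le2x^*$. Under rule (S), Eq. (25) finishes the proof.

Under rule (P), we must also keep the other entries away from zero. Let $\delta=x_l^*$ be the smallest entry of $x^*$. Testing Eq. (2) with $\psi_j=\mathbf 1_{j=l}-\delta$ gives

$$\Lambda\le4a\delta^{3/2}.\tag{26}$$

Let $u$ be uniform on the strategies other than $i$. Put $q=(1-\mu)q^0+\mu u$ with $\mu=ma^2/c_1$. If $c_0$ is small, then $a^3\le c_0\Lambda$ and Eq. (26) imply $\mu\le\delta$ and $\mu a\le\Lambda\le\omega_0d_0$. Since $d_0\ge\sqrt\delta$, the vector $q$ is a $(5\omega_0,3d_0)$-target. It has $q_i=0$ and satisfies Eq. (17), so Eq. (25) applies. ∎

## 5. Analysis of heavily skewed games

### 5.1 A general bound

When only one strategy is rare, the selection strength need not shrink with its density.

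**Theorem 2.** *For a game as in Sec. 2.1, let $\delta\le\delta'$ be the two smallest entries of $x^*$. Suppose that $a^2\le c_0\delta'$ under rule (P), or that $a\le c_0$ under rule (S). Then every distribution satisfies $\overline I\le Ca\delta^{3/2}$.*

*Proof.* Obtain $q$ by deleting the rarest strategy from $x^*$ and renormalizing. Then $q\le2x^*$, $\chi(q,x^*)\le2\delta$, and $\|Aq\|_\infty\le2a\delta$. Thus $q$ is a $(2a\sqrt\delta,\sqrt{2\delta})$-target satisfying Eq. (17). Apply Eq. (25). ∎

### 5.2 RSP games

Up to relabeling, every zero-sum RSP game has the form

$$A=w\begin{pmatrix}0&-x_3^*&x_2^*\\x_3^*&0&-x_1^*\\-x_2^*&x_1^*&0\end{pmatrix},\qquad w>0.\tag{27}$$

Here $J$ is a quarter turn multiplied by $w\sqrt{x_1^*x_2^*x_3^*}$. If $\delta=\min_ix_i^*$, the minimum of $\|\psi\|^2/\|\psi\|_\infty^2$ on $\mathcal V$ is $\delta/(1-\delta)$. Therefore

$$\Lambda=w\sqrt{x_1^*x_2^*x_3^*}\,\frac\delta{1-\delta}.\tag{28}$$

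**Theorem 3.** *In Eq. (27), let $x_1^*=\delta\le1/4$ and $x_2^*,x_3^*\ge1/4$. Let $w\le w_0$, where $w_0>0$ depends only on the rule.*

*(a) With suprema over all distributions,*

$$cw\delta^{3/2}\le\sup\underline I\le\sup\overline I\le Cw\delta^{3/2}.$$

*(b) For every $R\ge1$ there are $C_R,\delta_R>0$, depending only on $R$ and the rule, such that $\beta_N/\beta_1\le R$ and $\delta\le\delta_R$ imply*

$$\overline I\le C_R\,\delta^2\log^3(1/\delta).$$

*Proof.* Part (a) follows from Theorem 1(a), Eq. (28), and Theorem 2.

For (b), we use a slow outward spiral. Rescale time so that $\sum_kp_k/\beta_k=1$; then $1/R\le\beta_k\le R$. Write $L_\delta=\log(1/\delta)$ and $V_i=x_if_i$. Solve

$$\dot x=V+\delta(x-x^*)$$

for $t\le0$, ending at the point with $x_1=\delta^2L_\delta$ and $x_2:x_3=x_2^*:x_3^*$.

Along this solution, $\frac d{dt}K(x^*,x)=\delta D_*\ge\delta K(x^*,x)$, and $K(x^*,x(0))\le\delta L_\delta$. Hence $x\to x^*$ as $t\to-\infty$, and $\int D_*\,dt\le L_\delta$. The end point minimizes $x_1$ on its sublevel set of $K(x^*,\cdot)$. Thus, throughout,

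$$\delta^2L_\delta\le x_1\le4\delta L_\delta,\qquad \|f\|_\infty\le\|x-x^*\|_1\le2\sqrt{\delta L_\delta}.$$

Set $x^k=x+b_kV$ with $b_k=(1-1/\beta_k)/g$. Then $\sum_kp_kx^k=x$, and the state is interior for small $\delta$. Since $Q_xx=V$,

$$u^k:=\dot x^k-\beta_kQ_xx^k=\delta(x-x^*)+b_k\dot V-\beta_kb_k(Q_xV+gV).$$

Let $\|v\|_x^2=\sum_iv_i^2/x_i$. The Cauchy–Schwarz inequality gives

$$\sum_ix_i(Av)_i^2\le\|v\|_x^2\sum_{ij}x_ix_jA_{ij}^2\le C\delta L_\delta\|v\|_x^2.$$

It follows that $\|V\|_x^2+\|\dot x\|_x^2\le C\delta L_\delta D_*$ and $\|\dot V\|_x^2\le C\delta L_\delta\|\dot x\|_x^2$. Also, $\|Q_xV+gV\|_x\le C\|f\|_\infty\|V\|_x$, because $\sum_iV_i=0$. Therefore $\|u^k\|_x^2\le C_R\delta^2L_\delta^2D_*$.

Since $\delta x_1^*/x_1\le1/L_\delta$, the ratios $|\dot x_i|/x_i$ and $|u_i^k|/x_i$ tend uniformly to zero with $\delta$. The fluxes $B_{ij}^k+u_i^kx_j^k/\beta_k$ are thus nonnegative, and they realize the spiral at cost at most $C_R\delta^2L_\delta^3$.

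Lemma 5 with $q=x^*$ reaches $(x^*,\dots,x^*)$ at arbitrarily small cost. A straight segment of unit duration, with a flux correction of the same form, joins this state to a nearby point of the spiral at arbitrarily small cost. Lemma 3 with $\eta=\delta^2L_\delta$ completes the proof. ∎

## 6. Discussion

### 6.1 Summary of the results

For stable games with a unique interior equilibrium and weak selection, the largest extinction exponent available from heterogeneous adaptation rates has the order of $\Lambda$. No tuning of the distribution is needed beyond spreading it widely enough, although the required spread depends on the game.

Equation (2) shows what heterogeneity contributes. The restoring effect of selection in a homogeneous population is measured by $-\langle\psi,J\psi\rangle$, which vanishes in a zero-sum game. In the optimal exponent, this inner product is replaced by its Cauchy–Schwarz bound $\|\psi\|\|J\psi\|$.

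### 6.2 Heavy skew limits every distribution of rates

Theorem 2 supports the explanation proposed by Masuda (2008). Within its hypotheses, the exponent vanishes as one equilibrium density tends to zero, uniformly over all distributions. It even vanishes faster than that density. Although about $n\delta$ players hold the rare strategy at equilibrium, the logarithm of the lifetime is asymptotically at most of order $n\delta^{3/2}$.

The choice of rates nevertheless matters. By Theorem 3, distributions with a bounded ratio of rates miss the optimum by a factor that diverges as $\delta\to0$ at fixed $w$. A failure observed with such rates therefore understates what the mechanism can achieve.

### 6.3 Limitations

Our statements concern $n\to\infty$ with a fixed distribution. They do not give lifetimes at a prescribed population size or determine the optimal constant. The upper bounds do not cover games that are not stable, nonlinear payoffs, or strong selection. The piecewise linear rule with $G(0)=0$, used in Masuda's simulations, also lies outside our assumptions. Whether $\Lambda$ remains an upper bound for pairwise comparison without weak selection is open.
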